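\documentclass[a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newcommand\RE{\mathbb{R}}
\newcommand\Fi{\mathcal{F}}
\newcommand\Ka{\mathcal{K}}
\newcommand\one{\mathbf{1}}
\DeclareMathOperator{\lcp}{LCP}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\begin{document}
\title[Stability of LCPs: A Counting Criterion]{Stability of Linear Complementarity Problems: A Counting Criterion in Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Complementary cones, linear complementarity problems, nonsmooth bifurcations, structural stability, transversality.}

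\begin{abstract}
A square matrix is LCP-stable if small perturbations do not alter the topological configuration of its complementary cones. Miranda-Villatoro, Casta\~nos and Franci stated that this happens exactly when the matrix is not weakly degenerate. We show that their condition is sufficient only in dimensions one and two, and we find a condition that is necessary and sufficient in every dimension. A real $n\times n$ matrix $M$ is LCP-stable if, and only if, for every $q$ such that $\lcp(M,q)$ has more than one solution, the solutions have at most $n-1$ degenerate indices in total. In that case, all nearby problems are carried to the given one by piecewise linear homeomorphisms whose Lipschitz distance to the identity is at most proportional to the perturbation. We apply the criterion to construct unstable matrices without zero minors for every $n\ge3$, to describe the unstable $3\times3$ matrices, and to prove that deciding LCP-stability of a rational matrix is coNP-complete.
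\end{abstract}
\maketitle

\section{Introduction}

Linear complementarity problems (LCPs) describe the optimality conditions of quadratic programs, the contact forces in mechanisms, and the operating points of circuits with ideal diodes~\cite{cottle}. They also describe, under mild assumptions, the equilibria of linear complementarity systems~\cite[Thm.~4.10]{mcf}. In these models the vector $q$ of the problem $\lcp(M,q)$ plays the role of an input, and solutions appear or disappear as $q$ crosses the facets of the complementary cones of $M$. The matrix $M$ is seldom known exactly, so one needs to know when the arrangement of these cones survives a perturbation of $M$. The question is global in $q$, unlike the classical one about the stability of a single solution, see, e.g.,~\cite{gowda}.

Casta\~nos, Miranda-Villatoro and Franci formalized this question through the notions of LCP-equivalence and LCP-stability, and studied it in the plane~\cite{cmf}. The main stability theorem of their subsequent paper states that, in any dimension, a matrix is LCP-stable if, and only if, it is not \emph{weakly degenerate}~\cite[Thm.~6.7]{mcf}. Weak degeneracy means that a complementary cone is flat, or that a column of $-M$ lies in a facet of which it is not a generator. From dimension three on, however, faces can meet in accidental ways that involve neither of these events. We shall see that the sufficiency half of that theorem is false for every $n\ge3$.

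The first contribution of this paper is an exact criterion. An index $j$ is \emph{degenerate} for a solution $z$ of $\lcp(M,q)$ if $z_j=(Mz+q)_j=0$. Let $\delta_M(q)$ be the number of degenerate indices, summed over all solutions. We prove that $M\in\RE^{n\times n}$ is LCP-stable if, and only if,
\begin{equation}\label{eq:count}
 \delta_M(q)\le n-1\quad\text{whenever $\lcp(M,q)$ has more than one solution.}
\end{equation}
The second contribution is that very strong and very weak forms of stability coincide. Condition~\eqref{eq:count} yields piecewise linear changes of coordinates, Lipschitz-close to the identity, that match the solutions of nearby problems and preserve their active constraints. If a non-degenerate matrix violates~\eqref{eq:count}, then arbitrarily small perturbations change even the homeomorphism type of the union of its facets. Compared with~\cite{mcf}, we also obtain: \textit{i)} the exact range of dimensions in which weak degeneracy characterizes instability, \textit{ii)} a valid replacement for the test by minors in~\cite[Cor.~6.8]{mcf}, \textit{iii)} a description of the unstable $3\times3$ matrices, and \textit{iv)} the computational complexity of deciding stability.

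Several ingredients have precedents. The smooth model for our result is the stability of immersions with normal crossings~\cite[Ch.~III]{gg}. Simplexwise linear maps that are equivalent to all their neighbors serve as a notion of genericity in piecewise linear topology, see Melikhov~\cite{melikhov}. The idea of building an equivalence by moving the rays of a simplicial subdivision is already in~\cite{cmf,mcf}. Inequality~\eqref{eq:count} has a counterpart in coding theory, namely that any $k\ge2$ distinct vectors with the same image under $[I,-M]$ have more than $(k-1)n$ non-zero entries in total. This is the list-decoding condition of Roth~\cite{roth}. Brakensiek, Gopi and Makam~\cite{bgm} related it to higher-order MDS codes, and the fact that~\eqref{eq:count} holds for generic $M$ can be deduced from their work. We prove that fact directly, because we need a refinement in codimension two. Most of our effort goes into the necessity of~\eqref{eq:count}, where the homeomorphisms to be excluded need not be close to the identity or send cones to cones.

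Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:equiv} recalls the definitions of equivalence and stability. Section~\ref{sec:trans} interprets~\eqref{eq:count} as a transversality condition. The main result, Theorem~\ref{thm:main}, appears in Section~\ref{sec:stab} together with explicit tests. Section~\ref{sec:app} applies it to weak degeneracy and to three-dimensional problems. Proofs are collected in the Appendix.

\section{Notation}\label{sec:notation}

For a matrix $A$, we write $A_{\cdot,j}$ for its $j$th column and $A_{\alpha,\beta}$ for the submatrix with rows in $\alpha$ and columns in $\beta$. The sets of non-negative and of arbitrary linear combinations of the columns are $\pos A$ and $\lin A$. Both equal $\{0\}$ if $A$ has no columns. Matrices carry the inner product $\langle A,B\rangle=\tr A^\top B$ and its norm. Inequalities between vectors, the positive part $[x]^+$ and the sign $\sgn x$ are understood entrywise, and $\one$ is a vector of ones. The Lipschitz constant of a map $g$ is $\Lip(g)$. A \emph{ray} is a closed half-line issuing from the origin.

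A \emph{sign vector} is an element $\sigma\in\{-,0,+\}^n$, and $d(\sigma)$ is its number of zeros. To \emph{fill} a zero is to replace it by $+$ or $-$. We write $\sigma\le\tau$ if $\tau$ results from $\sigma$ by filling some zeros, possibly none. For a set $\Sigma$ of sign vectors, $d(\Sigma)=\sum_{\sigma\in\Sigma}d(\sigma)$.

\section{Equivalence of LCPs}\label{sec:equiv}

\subsection{Background on LCPs}

Given $M\in\RE^{n\times n}$ and $q\in\RE^n$, the problem $\lcp(M,q)$ asks for $z\ge0$ such that $w=Mz+q\ge0$ and $w^\top z=0$. The substitution $x=w-z$, with inverse $w=[x]^+$, $z=[-x]^+$, turns it into the equation
\[
 f_M(x):=[x]^+-M[-x]^+=q\;,
\]
see~\cite{cottle}. We use the word \emph{solution} for $x$ as well. Its degenerate indices are its zero entries, so that
\[
 \delta_M(q)=\sum_{x\in f_M^{-1}(q)}d(\sgn x)\in\{0,1,\dots,\infty\}\;.
\]

The \emph{generators} of a sign vector $\sigma$ are the vectors $I_{\cdot,j}$ with $\sigma_j=+$ and the vectors $-M_{\cdot,j}$ with $\sigma_j=-$. Let $G_M(\sigma)$ be the matrix that they form, ordered by $j$, and put
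\[
 P_M(\sigma)=\pos G_M(\sigma)\;,\qquad L_M(\sigma)=\lin G_M(\sigma)\;.
\]
Solutions with sign vector $\sigma$ correspond to coefficient vectors $u>0$ with $G_M(\sigma)u=q$.

\begin{defn}
The cone $P_M(\sigma)$ is a \emph{complementary cone} if $d(\sigma)=0$ and a \emph{facet} if $d(\sigma)=1$. The union of the facets is $\Ka(M)$. The matrix $M$ is \emph{non-degenerate} if every $G_M(\sigma)$ has linearly independent columns, that is, if no principal minor of $M$ vanishes.
\end{defn}

Let $\Sigma_M(q)$ be the set of sign vectors of the solutions of $f_M(x)=q$. For non-degenerate $M$ we shall use two elementary facts.
\begin{enumerate}
 \item[(F1)] For each $\tau$, at most one solution satisfies $\sgn x\le\tau$. Hence the solutions are finite in number and are determined by their sign vectors, and $q=0$ has only the solution $x=0$. Moreover, $\Sigma_M(q)$ consists of the minimal $\tau$ such that $q\in P_M(\tau)$.
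 \item[(F2)] The vectors $z$ of distinct solutions are distinct, and no three of them are collinear. Indeed, $w$ is an affine function of $z$. If one pair $(w,z)$ lay strictly between two others, non-negativity would make its sign vector dominate theirs, contrary to (F1).
\end{enumerate}

\subsection{Equivalence, stability and weak degeneracy}

Let $\Fi_M$ be the smallest family of subsets of $\RE^n$ that contains the complementary cones of $M$ and is closed under complements and finite unions.

\begin{defn}[{\cite[Defs.~5.4 and 6.1]{mcf}}]\label{def:equiv}
We say that $M$ and $N$ are \emph{LCP-equivalent}, and write $M\sim N$, if there is a homeomorphism $\varphi$ of $\RE^n$ such that $P\mapsto\varphi^{-1}(P)$ is a bijection from $\Fi_M$ onto $\Fi_N$. We say that $M$ is \emph{LCP-stable} if it is equivalent to all matrices in some neighborhood of it, and \emph{unstable} otherwise.
\end{defn}

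An equivalence need not send complementary cones to complementary cones. For instance, the $1\times1$ matrices $0$ and $1$ have the same family $\Fi_M$, although only the first is degenerate. We work with Definition~\ref{def:equiv} as it stands.

\begin{defn}[{\cite[Def.~6.5]{mcf}}]
The matrix $M$ is \emph{weakly degenerate} if it is degenerate, or if $-M_{\cdot,k}\in P_M(\sigma)$ for some $k$ and some $\sigma$ with $d(\sigma)=1$ and $\sigma_k\ne-$.
\end{defn}

The next example shows what this notion misses.

\begin{exmp}\label{ex:three}
Let
\begin{equation}\label{eq:example}
 M=\begin{bmatrix}1&2&1\\1&1&2\\2&1&1\end{bmatrix}\;,\qquad q=-\one\;.
\end{equation}
The minors of order two belong to $\{\pm1,\pm3\}$ and $\det M=4$. Any three columns of $[I,-M]$ are therefore independent, and $M$ is not weakly degenerate. Yet $f_M(x)=q$ has the solutions
\[
 (-1,0,1)^\top\;,\qquad(1,-1,0)^\top\;,\qquad(0,1,-1)^\top\;,
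\]
so $\delta_M(q)\ge3$. On the unit sphere, the three corresponding facets are arcs that cross at a common point. A generic perturbation splits this point into three double points, which bound a new cell. The proof of~\cite[Thm.~6.7]{mcf} assumes that no new cell can appear.
\end{exmp}

\section{Transversality of LCPs}\label{sec:trans}

\subsection{Patterns and stresses}

Let $M$ be non-degenerate. For a set $\Sigma$ of sign vectors, define $L_M(\Sigma)=\bigcap_{\sigma\in\Sigma}L_M(\sigma)$, which is $\RE^n$ if $\Sigma$ is empty, and
\[
 Y_M(\Sigma)=\Big\{(y_\sigma)_{\sigma\in\Sigma}\;\Big|\;y_\sigma\in L_M(\sigma)^\perp,\ \sum_{\sigma\in\Sigma}y_\sigma=0\Big\}\;.
\]
Borrowing a word from rigidity theory, we call the elements of $Y_M(\Sigma)$ \emph{stresses}, and we say that $\Sigma$ is \emph{stressed} if $Y_M(\Sigma)\neq\{0\}$. A non-zero stress has at least two non-zero components. Since $\dim L_M(\sigma)^\perp=d(\sigma)$,
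\begin{equation}\label{eq:dim}
 \dim L_M(\Sigma)=n-d(\Sigma)+\dim Y_M(\Sigma)\;.
\end{equation}
We abbreviate $L_M(\Sigma_M(q))$ to $L_M(q)$. This subspace contains $q$.

\begin{defn}
A \emph{pattern} of $M$ at $q$ is a subset of $\Sigma_M(q)$. A matrix is \emph{transversal} if it is non-degenerate and has no stressed pattern at any $q$.
\end{defn}

Unstressed sets persist, because linear independence of the subspaces $L_M(\sigma)^\perp$ and positivity of coefficients are open conditions. Precisely:
\begin{enumerate}
 \item[(F3)] If $Y_M(\Sigma)=\{0\}$, then $Y_N(\Sigma)=\{0\}$ for $N$ near $M$, and the orthogonal projection $\Pi_N$ onto $L_N(\Sigma)$ depends smoothly on $N$. If $\Sigma$ is also a pattern of $M$ at $q$, then it is a pattern of $N$ at $\Pi_Nq$ for $N$ near $M$.
\end{enumerate}

\begin{lem}\label{lem:local}
Let $M$ be non-degenerate and $q\in\RE^n$. There is an open ball $B$ centered at $q$ such that, for every $p\in B$:
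\begin{enumerate}[a)]
 \item if $p\in L_M(q)$, then $\Sigma_M(p)=\Sigma_M(q)$, and translation by $p-q$ carries the germ of $\Ka(M)$ at $q$ to its germ at $p$;
 \item if $p\notin L_M(q)$, then $L_M(p)\supsetneq L_M(q)$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:ray}
Let $M$ be non-degenerate and not transversal. Then there are $q\ne0$ and a stressed pattern $\Sigma$ at $q$ such that $L_M(\Sigma)=\RE q$ and no proper subset of $\Sigma$ is stressed.
\end{lem}

Thus a failure of transversality can always be seen along a single ray, where~\eqref{eq:dim} turns it into an excess of degenerate indices.

\begin{prop}\label{prop:count}
A matrix $M\in\RE^{n\times n}$ is transversal if, and only if, it satisfies~\eqref{eq:count}.
\end{prop}

\subsection{Perturbation of stressed patterns}

Let $\Sigma$ be a pattern at $q$ of a non-degenerate matrix $M$, and let $(w_\sigma,z_\sigma)$, $\sigma\in\Sigma$, be the corresponding solutions. Consider the linear map
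\[
 \Omega:Y_M(\Sigma)\to\RE^{n\times n}\;,\qquad\Omega(y)=\sum_{\sigma\in\Sigma}y_\sigma z_\sigma^\top\;.
\]
Suppose that $M$, $q$, $w_\sigma$ and $z_\sigma$ vary differentiably with a parameter, subject only to the equations $q=w_\sigma-Mz_\sigma$. Differentiating at the initial point, multiplying by $y_\sigma^\top$ and summing gives
\begin{equation}\label{eq:first}
 \sum_{\sigma\in\Sigma}y_\sigma^\top(\dot w_\sigma-M\dot z_\sigma)=\langle\Omega(y),\dot M\rangle\qquad\text{for all }y\in Y_M(\Sigma)\;.
\end{equation}
The left-hand side vanishes if no new generator enters any of the expansions of $q$. Hence $\Omega$ gives a first-order obstruction to the survival of the pattern.

\begin{lem}\label{lem:omega}
The rank of $\Omega$ is at least $\min\{2,\dim Y_M(\Sigma)\}$. If no proper subset of $\Sigma$ is stressed, then $\Omega$ is injective.
\end{lem}

\begin{lem}\label{lem:unfold}
Let $e=\dim Y_M(\Sigma)\ge1$. Let $\Sigma'$ be obtained by filling $e$ zeros among the members of $\Sigma$, the $l$th filling adding the generator $b_l$ to the member $\sigma^l$. Suppose that $y\mapsto(b_l^\top y_{\sigma^l})_{l=1}^e$ is injective on $Y_M(\Sigma)$. Then there is a smooth map $N\mapsto q(N)\in L_N(\Sigma')$, defined near $M$, with $q(M)=q$ and the following properties. In the expansions of $q(N)$ in the generators of the members of $\Sigma'$, the coefficients of the old generators are positive. The coefficients $c_l(N)$ of the added generators satisfy $c_l(M)=0$ and
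\begin{equation}\label{eq:unfold}
 \sum_{l=1}^e(b_l^\top y_{\sigma^l})\,Dc_l(M)E=\langle\Omega(y),E\rangle
\end{equation}
for all $y\in Y_M(\Sigma)$ and $E\in\RE^{n\times n}$.
\end{lem}

Call a matrix \emph{simply stressed} if it is non-degenerate, is not transversal, and satisfies $\dim Y_M(\Sigma)\le1$ for all its patterns.

\begin{prop}\label{prop:wall}
\leavevmode
\begin{enumerate}[a)]
 \item There is a non-zero polynomial $h$ on $\RE^{n\times n}$ such that $N$ is transversal whenever $h(N)\ne0$.
 \item Let $M$ be non-degenerate and not transversal. Every neighborhood of $M$ contains a non-empty smooth hypersurface of non-transversal matrices, at least one of which is simply stressed.
\end{enumerate}
\end{prop}

\section{Stability of LCPs}\label{sec:stab}

\subsection{Characterization of stability}

Transversality gives stability in a quantitative form.

\begin{prop}\label{prop:triv}
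Let $M$ be transversal. There are a neighborhood $U$ of $M$ and a constant $\kappa$ such that, for each $N\in U$, there exist positively homogeneous, piecewise linear homeomorphisms $\varphi_N,\psi_N$ of $\RE^n$ with
\begin{equation}\label{eq:triv}
\begin{gathered}
 f_N\circ\psi_N=\varphi_N\circ f_M\;,\qquad\sgn\psi_N(x)=\sgn x\quad\text{for all }x\;,\\
 \Lip(\varphi_N-\id)+\Lip(\psi_N-\id)\le\kappa\|N-M\|\;.
\end{gathered}
\end{equation}
\end{prop}

For the converse we need a quantity that arbitrary homeomorphisms respect. A single perturbation may create cells near one stressed pattern and destroy cells near another, so local changes could cancel in a global count. We avoid this by counting rays and adding the counts of two opposite perturbations.

\begin{defn}
Let $M$ be non-degenerate. The ray through $q\ne0$ is \emph{critical} if $L_M(q)=\RE q$. We denote the number of critical rays by $R(M)$.
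\end{defn}

This number is finite, since there are finitely many subspaces $L_M(\Sigma)$.

\begin{lem}\label{lem:invariant}
Let $n\ge2$, let $M$ be non-degenerate and let $N$ be transversal. If $\Ka(M)$ and $\Ka(N)$ are homeomorphic, then $R(N)\le R(M)$.
\end{lem}

\begin{lem}\label{lem:more}
Every neighborhood of a simply stressed matrix $M$ contains a transversal matrix $N$ with $R(N)>R(M)$.
\end{lem}

Degenerate matrices need a separate argument, as they can be equivalent to non-degenerate ones.

\begin{lem}\label{lem:degenerate}
Every neighborhood of a degenerate matrix contains two matrices that are not LCP-equivalent.
\end{lem}

We can now state the main result.

\begin{thm}\label{thm:main}
For any $n\ge1$ and $M\in\RE^{n\times n}$, the following are equivalent:
\begin{enumerate}[i)]
 \item $M$ is LCP-stable;
 \item $\delta_M(q)\le n-1$ whenever $\lcp(M,q)$ has more than one solution;
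 \item $M$ is transversal;
 \item there is $\kappa$ such that every $N$ near $M$ admits positively homogeneous, piecewise linear homeomorphisms $\varphi_N,\psi_N$ satisfying~\eqref{eq:triv};
 \item $M$ is non-degenerate, and $\Ka(N)$ is homeomorphic to $\Ka(M)$ for every $N$ near $M$.
\end{enumerate}
\end{thm}

By iv), the stable matrices remain the same if one requires an equivalence to send complementary cones to complementary cones, as in~\cite[Thm.~14]{cmf}. Non-degeneracy cannot be dropped from v), as the $1\times1$ zero matrix shows.

\begin{cor}\label{cor:generic}
The unstable matrices form a closed subset of a proper algebraic set. Every neighborhood of an unstable matrix contains a non-empty smooth hypersurface of unstable matrices.
\end{cor}

\subsection{Explicit conditions for stability}

Condition ii) holds vacuously for $P$-matrices, since their problems have exactly one solution~\cite[Thm.~3.3.7]{cottle}. In general, it amounts to finitely many linear feasibility problems.

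\begin{cor}\label{cor:test}
The matrix $M$ is unstable if, and only if, there is a set $\Sigma$ of sign vectors with $2\le|\Sigma|\le\max\{2,n\}$ and $d(\Sigma)\ge n$ for which the system
\begin{equation}\label{eq:test}
 G_M(\sigma)u_\sigma=q\;,\qquad u_\sigma\ge\one\qquad(\sigma\in\Sigma)
\end{equation}
has a solution $(q,(u_\sigma))$.
\end{cor}

An $n\times2n$ matrix is $\mathrm{MDS}(\ell)$ if, for any $\ell$ sets of at most $n$ columns each, the intersection of their spans has the same dimension as it does for a generic $n\times2n$ matrix~\cite[Def.~1.7]{bgm}. The hypothesis of~\cite[Cor.~6.8]{mcf}, that no minor of $M$ vanishes, says that $[I,-M]$ is $\mathrm{MDS}(2)$. By Example~\ref{ex:three} this does not ensure stability, but order $n$ does.

\begin{cor}\label{cor:mds}
If $n\ge2$ and $[I,-M]$ is $\mathrm{MDS}(n)$, then $M$ is LCP-stable.
\end{cor}

No exact test runs in polynomial time unless $\mathrm{P}=\mathrm{NP}$.

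\begin{thm}\label{thm:conp}
Deciding whether a rational square matrix is LCP-stable is coNP-complete. This remains so for rank-one perturbations of the identity.
\end{thm}

Encoding subset sums by vanishing determinants is a known device, see Chandrasekaran, Kabadi and Murty~\cite{ckm}. The additional step here is to show that the non-degenerate instances of the reduction are stable.

\section{Application to weak degeneracy and three-dimensional LCPs}\label{sec:app}

For a non-degenerate matrix, weak degeneracy is a violation of~\eqref{eq:count} in which one solution has $n-1$ degenerate indices. At the other extreme, $n$ solutions may have one degenerate index each. This observation determines the scope of~\cite[Thm.~6.7]{mcf}.

\begin{prop}\label{prop:weak}
Every weakly degenerate matrix is unstable, and the converse holds for $n\le2$. For every $n\ge3$ there is an unstable $n\times n$ matrix with positive entries and no zero minor. Such a matrix is not weakly degenerate.
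\end{prop}

In dimension three the violations of~\eqref{eq:count} can be listed. Here the six columns of $[I,-M]$ are regarded as six different generators, even if two of them coincide as vectors.

\begin{prop}\label{prop:three}
A matrix $M\in\RE^{3\times3}$ is unstable if, and only if, at least one of the following occurs:
\begin{enumerate}[a)]
 \item $M$ is degenerate;
 \item a column of $[I,-M]$ lies in a facet of which it is not a generator;
 \item three facets, no two of which share a generator, have a common non-zero point.
\end{enumerate}
\end{prop}

The matrix in~\eqref{eq:example} falls under c) only.

\section{Conclusions}

LCP-stability is decided, in every dimension, by counting the degenerate indices of coexisting solutions. The count is equivalent to transversality of the faces of the complementary cones. It agrees with the absence of weak degeneracy for $n\le2$ and is strictly more demanding for $n\ge3$. All our statements concern arbitrary perturbations of $M$. Condition~\eqref{eq:count} remains sufficient when only structured perturbations are allowed, such as changes in the resistances of a circuit, but we have not determined when it is then necessary.

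\appendix
\section{Proofs}

We omit the subscript $M$ when a single matrix is involved.

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Suppose that $q\in P(\tau)$, and take $\sigma\in\Sigma(q)$ with $\sigma\le\tau$. The generators of $\tau$ are independent, and $q$ has positive coefficients exactly on those of $\sigma$. Hence $P(\tau)$ coincides near $q$ with $L(\sigma)+P(\tau)$, a set invariant under translations by $L(q)\subseteq L(\sigma)$. Choose $B$ so small that these coincidences hold on $B$ and that $B$ misses every $P(\tau)$ not containing $q$.

If $p\in B\cap L(q)$, then $p-q\in L(q)$. Translation by $p-q$ thus carries the germ of each $P(\tau)$ at $q$ to its germ at $p$, and a) follows from (F1). For any $p\in B$ and $\tau\in\Sigma(p)$ we have $q\in P(\tau)$, and so $L(\tau)\supseteq L(q)$. Therefore $L(p)$ contains both $L(q)$ and $p$, which gives b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ray}]
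Among all stressed patterns at all points, choose $\Sigma_0$, at $q_0$ say, with the fewest members. It has at least two. The cone $K=\bigcap_{\sigma\in\Sigma_0}P(\sigma)$ is polyhedral and pointed. For $p\in K$ and $\sigma\in\Sigma_0$, let $x_\sigma(p)$ be the solution of $f_M(x)=p$ with $\sgn x\le\sigma$. It depends linearly on $p$. The points $x_\sigma(q_0)$ are distinct, and $q_0$ is a sum of vectors on extreme rays of $K$. Hence some $q\neq0$ on an extreme ray is such that the points $x_\sigma(q)$ are not all equal.

Put $\pi(\sigma)=\sgn x_\sigma(q)\le\sigma$ and $\Sigma=\pi(\Sigma_0)$. This is a pattern at $q$ with at least two members. A neighborhood of $q$ in $L(\Sigma)$ lies in every $P(\pi(\sigma))$, and hence in $K$. Extremality of $q$ forces $L(\Sigma)=\RE q$.

Let $y$ be a non-zero stress of $\Sigma_0$. By minimality, all its components are non-zero, and their sum over a non-empty proper subset of $\Sigma_0$ is never zero. So the vectors $\bar y_\tau=\sum_{\pi(\sigma)=\tau}y_\sigma$, $\tau\in\Sigma$, are non-zero. They add up to zero, and $\bar y_\tau\perp L(\tau)$. Thus $\Sigma$ is stressed. As $|\Sigma|\le|\Sigma_0|$, no proper subset of it is stressed.
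\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Let $M$ be transversal, and let $q$ have more than one solution. Then $q\ne0$, and~\eqref{eq:dim} gives $\delta(q)=n-\dim L(q)\le n-1$.

If $M$ is degenerate, then $G(\tau)v=0$ for some $\tau$ with $d(\tau)=0$ and some $v\ne0$. The vectors $[v]^+$ and $[-v]^+$ are the coefficients of two distinct solutions for $q=G(\tau)[v]^+$. Their supports are disjoint, so together these two solutions have at least $n$ degenerate indices. If $M$ is non-degenerate and not transversal, the pattern of Lemma~\ref{lem:ray} has at least two members, and $d(\Sigma)=n-1+\dim Y(\Sigma)\ge n$. In both cases~\eqref{eq:count} fails.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:omega}]
There is nothing to prove if $\Omega$ is injective. Otherwise, choose $y\ne0$ in $\ker\Omega$ whose support $J=\{\sigma\mid y_\sigma\ne0\}$ is as small as possible. If $J=\{\sigma,\tau\}$, then $\Omega(y)=y_\sigma(z_\sigma-z_\tau)^\top\ne0$. So $J$ has three distinct members $\sigma^0,\sigma^1,\sigma^2$. By (F2), there are affine functions $g_1,g_2:\RE^n\to\RE$ such that $g_i(z_{\sigma^k})$, for $k\in\{0,1,2\}$, equals $1$ if $k=i$ and $0$ otherwise.

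For any affine function $g(z)=a^\top z+b$, the family $gy:=(g(z_\sigma)y_\sigma)_\sigma$ is a stress, because
\[
 \sum_\sigma g(z_\sigma)y_\sigma=\Omega(y)a+b\sum_\sigma y_\sigma=0\;.
\]
The stresses $g_1y$ and $g_2y$ are linearly independent and are supported in $J\setminus\{\sigma^0\}$. In particular, a proper subset of $\Sigma$ is stressed, which proves the second assertion. By the choice of $y$, no non-zero combination of $g_1y$ and $g_2y$ lies in $\ker\Omega$. Hence $\Omega$ has rank at least two.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unfold}]
By (F1), distinct members of $\Sigma$ stay distinct after filling. The stresses of $\Sigma'$ are then the stresses of $\Sigma$ with $b_l^\top y_{\sigma^l}=0$ for all $l$, so $Y_M(\Sigma')=\{0\}$. Let $q(N)$ be the orthogonal projection of $q$ onto $L_N(\Sigma')$. It is smooth by (F3), and $q(M)=q$. Its expansions are unique and smooth in $N$, and at $N=M$ they are the original expansions of $q$. This gives the positivity of the old coefficients and $c_l(M)=0$.

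Apply~\eqref{eq:first} to these expansions along $N=M+tE$. Modulo $L_M(\sigma)$, the vector $\dot w_\sigma-M\dot z_\sigma$ is the sum of $(Dc_l(M)E)\,b_l$ over the $l$ with $\sigma^l=\sigma$. Since $y_\sigma\perp L_M(\sigma)$, we obtain~\eqref{eq:unfold}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wall}]
For non-degenerate $N$, the number $\dim L_N(\Sigma)$ is the nullity of the linear map
\[
 T_N(\Sigma):(q,(u_\sigma))\mapsto(G_N(\sigma)u_\sigma-q)_{\sigma\in\Sigma}\;,
\]
whose entries are affine in $N$. Let $V$ be a smooth submanifold of the non-degenerate matrices on which this nullity is constant, and suppose that $\Sigma$ is a pattern of some $N_0\in V$. Along any smooth curve in $V$ through $N_0$, constancy of the rank lets us extend the given element of $\ker T_{N_0}(\Sigma)$ to a smooth family of kernel vectors. The left-hand side of~\eqref{eq:first} vanishes for this family. So the image of $\Omega$ is normal to $V$ at $N_0$, and Lemma~\ref{lem:omega} yields
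\begin{equation}\label{eq:codim}
 \min\{2,\dim Y_{N_0}(\Sigma)\}\le n^2-\dim V\;.
\end{equation}

a) For each non-empty $\Sigma$, choose a minor of $T_N(\Sigma)$ of the largest order among those that do not vanish identically in $N$. Let $h$ be the product of these minors and of the principal minors of $N$. Inequality~\eqref{eq:codim}, applied to the open set $V=\{h\ne0\}$, shows that its elements have no stressed pattern.

b) The non-degenerate matrices split into finitely many semialgebraic sets on each of which all the maps $T_N(\Sigma)$ have constant rank. Every semialgebraic set is a finite union of smooth submanifolds~\cite[Prop.~2.9.10]{bcr}. By~\eqref{eq:codim}, the non-degenerate matrices that have a pattern with $\dim Y\ge2$ lie in finitely many submanifolds of codimension at least two. These cannot cover a hypersurface. It is therefore enough to find, arbitrarily close to $M$, a hypersurface of non-degenerate, non-transversal matrices.

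Take $q$ and $\Sigma$ from Lemma~\ref{lem:ray} and put $e=\dim Y_M(\Sigma)$, so that $d(\Sigma)=n-1+e$. Fill all the zeros of all members of $\Sigma$ with $+$. By non-degeneracy, a stress whose components are orthogonal to all the generators added to their members is zero. We can thus select $e$ of these fillings that satisfy the hypothesis of Lemma~\ref{lem:unfold}.

The resulting differentials $Dc_l(M)$ are independent. Indeed, if $\sum_la_lDc_l(M)=0$, take the stress $y$ with $b_l^\top y_{\sigma^l}=a_l$ for all $l$. Then $\Omega(y)=0$ by~\eqref{eq:unfold}, so $y=0$ by Lemma~\ref{lem:omega}, and all $a_l$ vanish. It follows that, near $M$, the set
\[
 \{N\mid c_1(N)=0,\ c_l(N)>0\text{ for }2\le l\le e\}
\]
is a smooth hypersurface of non-degenerate matrices with $M$ in its closure. For $N$ in this set, performing only the fillings $2,\dots,e$ gives a pattern at $q(N)\ne0$ with $n$ zeros. This pattern is stressed by~\eqref{eq:dim}.
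\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:triv}]
The hyperplanes spanned by the facets of $M$ include the coordinate hyperplanes, so they cut $\RE^n$ into a fan of pointed cones. Subdivide it into a simplicial fan $\Delta$. Each $P_M(\tau)$ is a union of cones of $\Delta$. Choose a vector $v\ne0$ on each ray of $\Delta$, and let $v(N)$ be its orthogonal projection onto $L_N(\Sigma_M(v))$. By (F3), $v(N)$ is smooth near $M$, $v(M)=v$, and $\Sigma_M(v)$ is a pattern of $N$ at $v(N)$. Consequently, $v\in P_M(\tau)$ implies $v(N)\in P_N(\tau)$.

Let $\varphi_N$ be the continuous map that is linear on each cone of $\Delta$ and sends every $v$ to $v(N)$. By convexity,
\begin{equation}\label{eq:into}
 \varphi_N(P_M(\tau))\subseteq P_N(\tau)\qquad\text{for all }\tau\;.
\end{equation}
Put $O_\tau=\{x\mid\sgn x\le\tau\}$. For $N$ near $M$, the map $f_N$ is a linear bijection from $O_\tau$ onto $P_N(\tau)$. By~\eqref{eq:into}, we may define
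\[
 \psi_N=(f_N|_{O_\tau})^{-1}\circ\varphi_N\circ f_M\qquad\text{on }O_\tau\;.
\]
If $\sigma\le\tau$, the definitions for $\sigma$ and $\tau$ agree on $O_\sigma$, again by~\eqref{eq:into}. So $\psi_N$ is well defined and continuous, $\psi_N(O_\tau)\subseteq O_\tau$, and $f_N\circ\psi_N=\varphi_N\circ f_M$.

Each of $\varphi_N$ and $\psi_N$ is linear on finitely many solid polyhedral cones that cover $\RE^n$ and do not depend on $N$. On each such cone, its matrix is smooth in $N$ and equals $I$ at $N=M$. Splitting line segments along these cones gives the Lipschitz estimate in~\eqref{eq:triv}. When $\kappa\|N-M\|<1$, both maps are homeomorphisms of $\RE^n$ by the contraction principle. Finally, $\psi_N$ maps $O_\tau$ injectively into itself. By invariance of domain it maps the relative interior $\{x\mid\sgn x=\tau\}$ into itself, so it preserves signs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:invariant}]
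Put $Z_1(M)=\Ka(M)$. For $1\le j\le n-2$, let $Z_{j+1}(M)$ consist of the points of $Z_j(M)$ that have no open neighborhood in $Z_j(M)$ homeomorphic to $\RE^{n-j}$. These sets are closed, and membership of a point in them depends only on the topology of $\Ka(M)$ near that point. Put also
\[
 S_j(M)=\{q\mid\dim L_M(q)\le n-j\}\;,
\]
so that $S_1(M)=Z_1(M)$.

\emph{Step 1: $Z_j(M)\subseteq S_j(M)$ for every non-degenerate $M$.} Assume this for $j$, and let $q\in Z_j(M)$ satisfy $\dim L_M(q)=n-j$. Let $B$ be the ball of Lemma~\ref{lem:local}. Part a) of that lemma gives $B\cap L_M(q)\subseteq Z_j(M)$, and part b) gives $B\cap S_j(M)\subseteq L_M(q)$. Hence $B\cap Z_j(M)=B\cap L_M(q)$, and $q\notin Z_{j+1}(M)$. This proves the inclusion for $j+1$.

\emph{Step 2: the sheets through a point.} Since $N$ is transversal, $\dim L_N(p)=n-\delta_N(p)$ for all $p$. Write $\Sigma_N^\circ(p)$ for the set of members of $\Sigma_N(p)$ that have a zero. Let $\delta_N(q)=m\ge1$ and $\sigma\in\Sigma_N^\circ(q)$. Form a set $\Sigma'$ from $\Sigma^\circ_N(q)$ as follows: if $d(\sigma)=1$, delete $\sigma$; if $d(\sigma)\ge2$, fill one zero of $\sigma$, in any of the $2d(\sigma)$ ways. The set $\Sigma'$ is unstressed and has $m-1$ zeros, so $L_N(q)$ is a hyperplane of $L_N(\Sigma')$.

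After a deletion, call both open halves of $L_N(\Sigma')\setminus L_N(q)$ \emph{sheets}. After a filling, the coefficient of the new generator is a linear functional on $L_N(\Sigma')$ with kernel $L_N(q)$, and we call the half where it is positive a sheet. At a point $p$ of a sheet close to $q$, the set $\Sigma'$ is a pattern, and $\delta_N(p)\le m-1$ by Lemma~\ref{lem:local}b). Thus $\Sigma_N^\circ(p)=\Sigma'$. We obtain $2m$ sheets of dimension $n-m+1$ with common boundary $L_N(q)$. Near $q$ they are pairwise disjoint, and $\delta_N=m-1$ on them.

\emph{Step 3: $Z_j(N)=S_j(N)$.} Assume this for $j$, and let $\delta_N(q)=j+1$. Near $q$, the set $S_j(N)$ contains at least four sheets of dimension $n-j$ and their common boundary. Two sheets and the boundary form an open $(n-j)$-cell around $q$. If $S_j(N)$ were an $(n-j)$-manifold near $q$, invariance of domain would make this cell a neighborhood of $q$ in $S_j(N)$. A third sheet rules that out, so $q\in Z_{j+1}(N)$. By repeated use of Step 2, every point of $S_{j+1}(N)$ is a limit of points with $\delta_N=j+1$. As $Z_{j+1}(N)$ is closed, it contains $S_{j+1}(N)$, and Step 1 gives equality.

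In particular, $Z_{n-1}(N)$ is the union of the $R(N)$ critical rays of $N$. The set $Z_{n-1}(M)$ is closed, is invariant under positive dilations, and lies in $S_{n-1}(M)$. Apart from the origin, it therefore consists of at most $R(M)$ rays. A homeomorphism $\Ka(M)\to\Ka(N)$ maps $Z_{n-1}(M)$ onto $Z_{n-1}(N)$. Since a union of $r$ rays has $r$ ends, $R(N)\le R(M)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:more}]
Choose a point $q\neq0$ on each critical ray of $M$, and let $\Sigma_q$ be the set of members of $\Sigma_M(q)$ that have a zero. Then $L_M(\Sigma_q)=\RE q$. By~\eqref{eq:dim}, either $\Sigma_q$ is unstressed and has $n-1$ zeros, or its stresses form a line and it has $n$ zeros. Lemma~\ref{lem:ray} shows that the second case occurs for at least one $q$. For each such $q$, fix a stress $y\ne0$. By Lemma~\ref{lem:omega}, $\Omega(y)\ne0$.

Let $h$ be the polynomial of Proposition~\ref{prop:wall}. Choose $E$ such that $h(M+E)\ne0$ and $\langle\Omega(y),E\rangle\ne0$ for each of these finitely many stresses. The polynomial $t\mapsto h(M+tE)$ is not zero, so $N_\pm=M\pm tE$ are transversal for all small $t>0$.

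Call a pair $(\epsilon,\Sigma')$, with $\epsilon\in\{+,-\}$, a \emph{descendant} of $q$ if every member of $\Sigma'$ has a zero, $d(\Sigma')=n-1$, and, for all small $t>0$, the set $\Sigma'$ is a pattern of $N_\epsilon$ at a point that tends to $q$ as $t\to0$. We have $\delta_{N_\epsilon}\le n-1$ away from the origin. Hence that point lies on a critical ray of $N_\epsilon$, and $\Sigma'$ consists of all the sign vectors there that have a zero. Distinct descendants of $q$ with the same $\epsilon$ therefore give distinct critical rays. For small $t$, so do descendants of different points $q$. Thus $R(N_+)+R(N_-)$ is at least the total number of descendants.

If $\Sigma_q$ is unstressed, then $(+,\Sigma_q)$ and $(-,\Sigma_q)$ are descendants by (F3). Suppose that $\Sigma_q$ is stressed. We claim that each $\sigma\in\Sigma_q$ with $y_\sigma\ne0$ yields two descendants.

If $d(\sigma)=1$, the set $\Sigma'=\Sigma_q\setminus\{\sigma\}$ has $n-1$ zeros. It is unstressed, because every stress of $\Sigma_q$ is a multiple of $y$. By (F3), both $(+,\Sigma')$ and $(-,\Sigma')$ are descendants.

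If $d(\sigma)\ge2$, there is $j$ with $\sigma_j=0$ such that $y_\sigma$ is orthogonal to neither $I_{\cdot,j}$ nor $M_{\cdot,j}$. Otherwise, $y_\sigma$ would be orthogonal to all generators of some complementary cone. Apply Lemma~\ref{lem:unfold}, with $e=1$, to either of the two fillings of this zero. By~\eqref{eq:unfold}, $Dc_1(M)E\ne0$, so $c_1(N_\epsilon)>0$ for one sign $\epsilon$ and all small $t>0$. Each of the two fillings thus gives a descendant, which proves the claim.

The descendants obtained from different $\sigma$ are different, since $\sigma$ is the only member of $\Sigma_q$ missing from $\Sigma'$. The stress $y$ has at least two non-zero components, so $q$ has at least four descendants. Altogether,
\[
 R(N_+)+R(N_-)\ge2R(M)+2\;,
\]
and one of $N_+$, $N_-$ has the required property.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:degenerate}]
\emph{Step 1: reduction to a single zero minor.} Let the given matrix belong to $D=\{M\mid\det M_{\alpha,\alpha}=0\}$, where $\alpha\neq\emptyset$. The set $D$ is the image of a Euclidean space under a polynomial map: write $M_{\alpha,\alpha}$ as a product with inner dimension $|\alpha|-1$ and leave the other entries free. So a polynomial that does not vanish identically on $D$ is non-zero on a dense, relatively open subset of $D$.

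This applies to every other minor $\det M_{\beta,\gamma}$. To see it, let $M_{\beta,\gamma}$ be a permutation matrix and let the other entries be zero. If $\alpha\not\subseteq\beta\cap\gamma$, then $M_{\alpha,\alpha}$ has a zero row or column. If $\alpha\subseteq\beta\cap\gamma$, then $\gamma\neq\alpha$, and we obtain a zero row by matching some row in $\alpha$ with a column outside $\alpha$. The given neighborhood therefore contains, in its interior, a matrix $M$ whose only zero minor is $\det M_{\alpha,\alpha}$. We shall find $N\not\sim M$ arbitrarily close to $M$.

Let $\rho$ be the sign vector equal to $-$ on $\alpha$ and to $+$ elsewhere. The generators of $\rho$ form the only dependent set of $n$ columns of $[I,-M]$. Hence every facet spans a hyperplane, and two facets $P_M(\sigma)$, $P_M(\sigma')$ with $\sigma\ne\sigma'$ span the same hyperplane only if $\sigma,\sigma'\le\rho$. All complementary cones except $P_M(\rho)$ are solid. The cone $P_M(\rho)$ spans a hyperplane $H$ and, by Carath\'eodory's theorem, is the union of the facets $P_M(\sigma)$ with $\sigma\le\rho$.

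\emph{Step 2: an invariant.} The \emph{label} of a point $q$ is the set of $\tau$ with $d(\tau)=0$ and $q\in P_M(\tau)$. The atoms of $\Fi_M$ are the non-empty sets of points with a given label. Say that two distinct labels form a \emph{couple} if they are exactly the labels occurring on some connected open set. An equivalence maps atoms onto atoms, so it preserves the number of couples.

\emph{Step 3: the couples of $M$.} Let $V$ be a connected open set on which exactly two labels occur. If $V$ met $P_M(\rho)$, it would contain a relative interior point of a facet $P_M(\sigma)$ with $\sigma\le\rho$. The other complementary cone $P_M(\tau)$ with $\tau\ge\sigma$ coincides near that point with a half-space bounded by $H$. Three labels would occur: one containing $\rho$, one containing $\tau$ but not $\rho$, and one containing neither. Thus $V$ misses $P_M(\rho)$.

The label is not constant on $V$, so $V$ meets a facet $P_M(\sigma)$, necessarily with $\sigma\not\le\rho$. Choose a closed ball $B\subseteq V$, centered at a relative interior point of this facet, that misses the hyperplanes of all other facets. Let $\tau,\tau'$ be the two fillings of $\sigma$. The cones $P_M(\tau)$ and $P_M(\tau')$ lie on the same side of the facet, as otherwise three labels would occur on $B$. The couple is therefore $\{S,S\cup\{\tau,\tau'\}\}$, where $\rho,\tau,\tau'\notin S$.

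\emph{Step 4: the couples of a perturbation.} Let $N$ be close to $M$ and have no zero minor. The hyperplanes of the facets, and the inequalities defining the solid cones of $M$, vary continuously. So $P_N(\tau)$ and $P_N(\tau')$ both meet $B$ in the same proper half-space section with interior points, and membership in every other complementary cone is constant on $B$. Except possibly for $\rho$, this membership is the same as for $M$. Hence $N$ has a couple $\{S',S'\cup\{\tau,\tau'\}\}$ with $S'\setminus\{\rho\}=S$. Doing this for each of the finitely many couples of $M$, we obtain an injection into the set of couples of $N$ whose two labels agree on whether they contain $\rho$.

Finally, fix $j\in\alpha$, and let $\rho'$ differ from $\rho$ only by having $\rho'_j=+$. The cofactor of $M_{jj}$ in $M_{\alpha,\alpha}$ is not zero. By changing that entry slightly in the appropriate direction, we obtain $N$ with no zero minor such that $\det G_N(\rho)$ and $\det G_N(\rho')$ have the same sign. The cones $P_N(\rho)$ and $P_N(\rho')$ then lie on the same side of their common facet. Take a relative interior point of that facet outside the hyperplanes of the other facets. A small ball around it exhibits a couple in which exactly one label contains $\rho$. So $N$ has more couples than $M$, and $N\not\sim M$.
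\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:count} gives ii)$\,\Leftrightarrow\,$iii), and Proposition~\ref{prop:triv} gives iii)$\,\Rightarrow\,$iv).

Assume iv). A sign-preserving bijection maps each closed orthant onto itself. By~\eqref{eq:triv}, $\varphi_N$ then maps each complementary cone of $M$ onto the corresponding cone of $N$. Hence $M\sim N$, and i) holds.

Assume i). By Lemma~\ref{lem:degenerate}, $M$ is non-degenerate, and so is every $N$ near it. For a non-degenerate matrix $N$, the set $\Ka(N)$ is the union of the boundaries of the complementary cones, which is also the union of the boundaries of all members of $\Fi_N$. An equivalence therefore maps $\Ka(N)$ onto $\Ka(M)$, and v) holds.

Assume v), and let $U$ be an open neighborhood of $M$ on which all the sets $\Ka(N)$ are homeomorphic. Suppose that $M$ is not transversal. Then $n\ge2$, since Lemma~\ref{lem:ray} provides a non-zero solution with a zero entry. By Proposition~\ref{prop:wall}, $U$ contains a simply stressed matrix $M'$. By Lemma~\ref{lem:more}, it contains a transversal matrix $N$ with $R(N)>R(M')$. This contradicts Lemma~\ref{lem:invariant}, so iii) holds.
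\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
The stable matrices form an open set because $\sim$ is an equivalence relation. The unstable ones lie in $\{h=0\}$ by Proposition~\ref{prop:wall}a). Near a non-degenerate unstable matrix, Proposition~\ref{prop:wall}b) provides the hypersurface. Near a degenerate one, Step 1 of the proof of Lemma~\ref{lem:degenerate} provides a point where a principal minor vanishes and its cofactors do not. The zero set of that minor is a smooth hypersurface there.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
A solution of~\eqref{eq:test} violates~\eqref{eq:count}. Conversely, let $M$ be unstable. If $M$ is degenerate, take the sign vectors of the two solutions in the proof of Proposition~\ref{prop:count}. They are distinct, since their supports are disjoint and not both empty. If $M$ is non-degenerate, some $q\ne0$ has $\delta(q)\ge n$. Select solutions with a zero entry one at a time until their zeros total at least $n$. Each has between $1$ and $n-1$ zeros, so between $2$ and $n$ are selected. In both cases, scaling makes all positive coefficients at least $1$.
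\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mds}]
Taking all the column sets equal shows that $M$ is non-degenerate. Let $|\Sigma|\le n$. The nullity of $T_M(\Sigma)$ has its generic value, which is the least possible one. By upper semicontinuity, it is constant on an open neighborhood $V$ of $M$. If $\Sigma$ is a pattern at $q\ne0$, then~\eqref{eq:codim} gives $Y_M(\Sigma)=\{0\}$, and~\eqref{eq:dim} gives $d(\Sigma)\le n-1$. The point $q=0$ has a single solution. Now apply Corollary~\ref{cor:test}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conp}]
The set $\Sigma$ of Corollary~\ref{cor:test} is a certificate of instability that linear programming checks in polynomial time. So the problem is in coNP.

The subset-sum problem asks, for positive integers $a_1,\dots,a_n,b$, whether $\sum_{j\in\alpha}a_j=b$ for some $\alpha$. It is NP-complete~\cite{gj}. Put $M=I-b^{-1}\one a^\top$. Then $\det M_{\alpha,\alpha}=1-b^{-1}\sum_{j\in\alpha}a_j$. If the answer is positive, $M$ is degenerate and hence unstable.

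If the answer is negative, $M$ is non-degenerate, and we verify~\eqref{eq:count}. We have $f_M(x)=x+b^{-1}(a^\top[-x]^+)\one$. So the solutions of $f_M(x)=q$ are the points $x=q-s\one$ with
\[
 g(s):=bs-\sum_{j=1}^na_j[s-q_j]^+=0\;.
\]
By (F1), $g$ has finitely many zeros. The index $j$ is degenerate only for $s=q_j$, hence for at most one solution. Suppose that there are at least two solutions and $\delta(q)\ge n$. Then every breakpoint $q_j$ of $g$ is a zero of $g$. Between two consecutive zeros, $g$ is thus affine and vanishes identically, a contradiction. Therefore $M$ is stable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
Degenerate matrices are unstable. Let $M$ be non-degenerate, with $q=-M_{\cdot,k}\in P(\sigma)$, $d(\sigma)=1$ and $\sigma_k\ne-$. The solution $x=-I_{\cdot,k}$ has $n-1$ zeros. The solution with $\sgn x\le\sigma$ is a different one and has at least one zero. So~\eqref{eq:count} fails.

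Conversely, let $M$ be non-degenerate and unstable, so that $\delta(q)\ge n$ for some $q\ne0$. This is impossible for $n=1$. For $n=2$, it means that two different columns of $[I,-M]$ lie on the ray through $q$. At least one of them is a column of $-M$, and the ray of the other is a facet, so $M$ is weakly degenerate.

Let $n\ge3$, and read indices modulo $n$. Consider the matrices with $M_{j,j}=M_{j+1,j}=1$ for all $j$ and with all other entries greater than $1$. For each $j$, the vector $z=I_{\cdot,j}$ solves $\lcp(M,-\one)$, with $w=M_{\cdot,j}-\one$ and degenerate index $j+1$. All these matrices violate~\eqref{eq:count}.

It remains to see that no minor vanishes identically as a polynomial in the free entries. Regard the positions of the prescribed entries as edges joining rows to columns. They form a single cycle of length $2n$, so those inside a proper square submatrix form a forest. Take any nonsingular matrix of that size without zero entries. Its rows and columns can be rescaled to make the entries on the forest equal to $1$, so the corresponding minor is a non-zero polynomial. For the determinant itself, set the free entries $M_{j-1,j}$ equal to $t$ and the other free entries equal to $0$. The result has degree $n$ in $t$. Almost every matrix of the family therefore has no zero minor. For such a matrix, any $n$ columns of $[I,-M]$ are independent, which excludes weak degeneracy.
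\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
We may assume that $M$ is non-degenerate. In case b), the column in question has one solution with two zeros and another with at least one. In case c), the common point has three distinct solutions, each with a zero. Both cases violate~\eqref{eq:count}.

Conversely, let $q\ne0$ satisfy $\delta(q)\ge3$, and suppose that b) fails. If some solution has two zeros, then $q$ is a positive multiple of its only generator $g$. There is a second solution with a zero, and by (F1) it does not use $g$. Its generators belong to a facet of which $g$ is not a generator, and this facet contains $g$, contrary to assumption. So there are three solutions with exactly one zero each. If two of their facets shared a generator $g$, we would have $q=sg+ta=s'g+t'a'$, with positive coefficients and three different generators $g,a,a'$. Taking $s\ge s'$ without loss of generality gives $a'\in\pos[g,a]$, which is b). Hence c) holds.
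\end{proof}

\end{document}
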